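\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\XS}{\underline{\Xc}}
\newcommand{\US}{\underline{\Uc}}
\newcommand{\sq}[1]{\underline{#1}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

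\title{Sharp thresholds for the stochastic echo state property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state-space system that contracts pairs of states in conditional $p$-th mean is known to have a stochastic solution that is unique among suitably causal ones. We determine when causality can be dropped. On convex state spaces of dimension $N$, contractivity guarantees uniqueness among all solutions exactly when $N<p$ or $N\le 1$, and for Lipschitz state maps exactly when $N\le p$. In these cases the deterministic echo state property holds for almost every input. On an arbitrary state space, any second solution must carry information about future inputs at a linear rate, which we bound from below with the optimal constant. These results hold for dependent, non-stationary inputs and up to the exact contraction threshold for existence. They strengthen the stochastic echo state theorem of Ortega and Rossmannek. We also show that the uniqueness and continuity statements of that theorem each need an additional hypothesis, and we prove them in corrected and more general form.
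\end{abstract}

\noindent\textbf{Keywords:} state-space system, echo state property, fading memory property, causality, chaining, mutual information, Wasserstein distance.

\section{Introduction}

A mechanism that turns one time series into another can serve as a generative model only if the law of its input determines the joint law of input and output. We study this requirement for a \term{state-space system} $x_t=f(x_{t-1},u_t)$, where $f\colon\Xc\times\Uc\to\Xc$ is continuous and $t$ runs through the set $\Z_-$ of strictly negative integers. The solutions of this recursion are the fixed points of the map
\[
\Fc(\sq x,\sq u)=\big((f(x_{t-1},u_t))_{t\le-1},\,\sq u\big).
\]
The \term{echo state property} \cite{Jaeger} asks for exactly one solution per input. If the input is random with law $\Xi$, then a \term{stochastic solution} is a fixed point of the push-forward $\Fc_*$ with second marginal $\Xi$. Its existence and uniqueness is the \term{stochastic echo state property}, and its continuity in $\Xi$ is a form of \term{fading memory}.

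The stochastic echo state theorem of Ortega and Rossmannek \cite{OR} treats inputs $\sq U=V(\sq Z)$, where $V$ is a continuous causal filter and the hidden process $\sq Z$ has independent entries. Its main hypothesis is
\begin{equation}\label{eq:OR}
\E\big[d(f(x,U_t),f(y,U_t))^p\,\big|\,(Z_s)_{s<t}\big]\le\kappa\,d(x,y)^p
\end{equation}
with $\kappa<2^{1-p}|\sq w|^{-1}$, where the constant $|\sq w|>1$ comes from a weighting of the state sequences. The theorem asserts that a solution exists, that it is unique among causal measures with a finite $p$-th moment, and that it is Wasserstein continuous in $\Xi$.

The restriction to causal solutions is shared by the other results that we know under this type of hypothesis. For independent inputs, contraction on average yields a unique stationary Markov chain \cite{DF,WS,FMP}. Debaly and Truquet \cite[Theorem 2]{DT} allow dependent, non-stationary inputs and a multi-step form of \eqref{eq:OR}, and they prove uniqueness among non-anticipative processes with bounded $p$-th moments. Elton's theorem \cite{Elton} and its extension in \cite{FMP} do not need causality, but they concern stationary solutions and assume decay of the global Lipschitz constants of the iterates, which \eqref{eq:OR} does not provide. It is known that synchronization of pairs of trajectories does not by itself exclude further solutions; see \cite[Remark 3.3]{FMP}, and compare the weak and strong forms of synchronization in \cite{FGS}. The later paper \cite{OR2} develops a structure theory for causal and non-causal stochastic solutions without contractivity assumptions.

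Our main result, Theorem \ref{thm:main}, says how much causality is needed under \eqref{eq:OR}. None is needed if the state space has dimension less than $p$ or is a subset of the line, and for Lipschitz state maps none is needed below an explicit threshold in every finite dimension. Almost every input then has exactly one deterministic solution. On a general state space, it is enough that the state at time $-n$ contain $o(n)$ bits of information about later inputs. The theorem requires neither independent hidden inputs nor a moment condition on competing solutions. It holds for $\kappa<1/\gamma$, where $\gamma\le|\sq w|$ is the asymptotic decay rate of the weights. Theorem \ref{thm:sharp} shows that these conditions are optimal, which leads to a complete answer for convex state spaces in Corollary \ref{cor:convex}. Our examples also show that two assertions of the theorem in \cite{OR} fail as stated. Remarks \ref{rem:causal} and \ref{rem:cont} explain this and give versions that hold.

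Several of our tools are classical. We construct the solution by backward iteration, as in \cite{DF,WS,DT}; what is added on existence is the exact threshold in weighted spaces. We pass from pairs of points to whole balls by Kolmogorov's chaining method, which has long been applied to stochastic flows \cite{CSS,DS}. The information bound uses the entropy inequality behind Fano's lemma. The counterexample in the critical dimension is built from a space-filling Sobolev map of the kind found by Cesari \cite{Cesari} and by Haj{\l}asz and Tyson \cite{HT}.

Section \ref{sec:prelim} fixes the framework. Section \ref{sec:main} states the results and compares them with \cite{OR}. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:conclusion} concludes. Claims made in remarks are verified in the appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\Xc,d)$ is a complete separable metric space with a base point $x_*$, the space $\Uc$ is Polish, $f$ is continuous, and $p\in[1,\infty)$. The spaces $\Xc^{\Z_-}$ and $\Uc^{\Z_-}$ carry the product topologies. We write $u_{\le s}$ and $u_{>s}$ for the parts of a sequence $\sq u$ up to and after time $s$.

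\subsection{Sequence spaces}

Fix weights $w_t\in(0,1)$ with $\sum_{t\le-1}w_t=1$, put $\gamma_n=\sup_t w_t/w_{t-n}$, and assume $\gamma_1<\infty$. The sequence $(\gamma_n)_n$ is submultiplicative, so
\[
\gamma:=\lim_{n\to\infty}\gamma_n^{1/n}=\inf_{n\ge1}\gamma_n^{1/n}\in[1,\infty).
\]
The constant in \cite{OR} is $|\sq w|=\sup_n\gamma_n^{1/n}\ge\gamma$. If $w_t$ is proportional to $g^t/t^2$ with $g\ge1$, then $\gamma_n=g^n(n+1)^2$, so that $\gamma=g$ and $|\sq w|=4g$.

Let $\sq x^0$ be the constant sequence with value $x_*$, and set
\[
d_p(\sq x,\sq y)=\Big(\sum_{t\le-1}w_t\,d(x_t,y_t)^p\Big)^{1/p},
\qquad
\XS_p=\{\sq x\in\Xc^{\Z_-}\colon d_p(\sq x,\sq x^0)<\infty\}.
\]
The space $(\XS_p,d_p)$ is complete and separable. Its balls are product measurable, so its Borel $\sigma$-algebra is the trace of the product $\sigma$-algebra. The metric used in \cite{OR} is $d_1$, and $d_1\le d_p$.

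\subsection{Solutions and the backward filter}

For a law $\Xi$ on $\Uc^{\Z_-}$, let $\Sol(\Xi)$ be the set of probability measures $\mu$ on $\Xc^{\Z_-}\times\Uc^{\Z_-}$ with second marginal $\Xi$ such that $\Fc_*\mu=\mu$ and $\mu(\XS_p\times\Uc^{\Z_-})=1$. The state equation is thus required in law only, and neither causality nor moments are imposed. Some growth restriction is unavoidable, and for $p>1$ one cannot replace $\XS_p$ by $\XS_1$ \cite[Appendix D]{OR}. If $\Xc$ is bounded, then $\XS_p=\Xc^{\Z_-}$ for all weights, and we may take $\gamma=1$.

Let $\varphi_{t,n}(x,\sq u)$ be the state reached at time $t$ from the state $x$ at time $t-n$. That is, $\varphi_{t,0}(x,\sq u)=x$ and $\varphi_{t,n+1}(x,\sq u)=f(\varphi_{t-1,n}(x,\sq u),u_t)$. Then
\begin{equation}\label{eq:iterate}
\Fc^n(\sq x,\sq u)=\big((\varphi_{t,n}(x_{t-n},\sq u))_{t\le-1},\,\sq u\big).
\end{equation}
The \term{backward filter} is given by $U_f(\sq u)_t=\lim_n\varphi_{t,n}(x_*,\sq u)$ if this limit exists and by $U_f(\sq u)_t=x_*$ otherwise. It is Borel, causal, and time-invariant, and it does not depend on any input law.

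\subsection{Dimension and information}

Let $\B_R$ be the closed ball of radius $R$ about $x_*$. We define $\dim\Xc\in[0,\infty]$ as the infimum of all $D\ge0$ for which there is a constant $c$ such that, for all $R\ge1$ and $\epsilon\in(0,1]$, the set $\B_R$ is covered by at most $c\,\epsilon^{-D}$ closed balls of radius $\epsilon R$ centered in $\B_R$. For bounded spaces this is the upper box dimension. Subsets of an $N$-dimensional normed space satisfy $\dim\Xc\le N$.

Let $Y,W,G$ be random variables with values in Polish spaces. On an extended probability space, take $\tilde Y$ conditionally independent of $W$ given $G$ and such that $(\tilde Y,G)$ has the law of $(Y,G)$. The \term{conditional mutual information} $I(Y;W\,|\,G)$ is the relative entropy of the law of $(Y,W,G)$ with respect to that of $(\tilde Y,W,G)$. Relative entropy decreases when restricted to a partition into two sets, and the entropy of such a partition is at most $\log 2$. Hence, for every Borel set $A$ and every $\delta>0$,
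\begin{equation}\label{eq:fano}
\Prob\big((\tilde Y,W)\in A\big)\le\delta
\quad\Longrightarrow\quad
I(Y;W\,|\,G)\ge\Prob\big((Y,W)\in A\big)\log(1/\delta)-\log2 .
\end{equation}

\section{The stochastic echo state property without causality}\label{sec:main}

We first describe the admissible inputs and a way to measure the failure of causality. The main result and its converse follow.

\subsection{Contractive inputs and anticipation}

Fix constants $C>0$, $K\ge1$, and $\kappa\in(0,1)$.

\begin{definition}\label{def:inputs}
Let $\sq U$ be a random input with law $\Xi$. A sequence $(G_s)_{s\le-2}$ of random variables with values in Polish spaces is a \term{contractive history} for $\sq U$ if, for all $t\le-1$, $n\ge1$, and $x,y\in\Xc$, almost surely
\begin{equation}\label{eq:contr}
\E\big[d(\varphi_{t,n}(x,\sq U),\varphi_{t,n}(y,\sq U))^p\,\big|\,G_{t-n}\big]\le K\kappa^n d(x,y)^p .
\end{equation}
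Put $M_x(\Xi)=\sum_t w_t\,\E[d(f(x,U_t),x_*)^p]$. We write $\Xi\in\Nc_p^{C,K,\kappa}$ if $M_{x_*}(\Xi)\le C$ and $G_s=U_{\le s}$ is a contractive history.
\end{definition}

This class contains the input class of \cite{OR} with $K=1$; see Remark \ref{rem:causal}. The constant $K$ accommodates the multi-step condition of \cite{DT}.

\begin{definition}
For $\Xi\in\Nc_p^{C,K,\kappa}$, the \term{anticipation rate} of $\mu\in\Sol(\Xi)$ is
\[
h(\mu)=\inf\ \liminf_{s\to-\infty}\frac{I(X_s;U_{>s}\,|\,G_s)}{|s|}\in[0,\infty],
\]
where the infimum runs over all realizations $(\sq X,\sq U)\sim\mu$ and all contractive histories for $\sq U$.
\end{definition}

One may always take $G_s=U_{\le s}$. In particular, $h(\mu)=0$ if each state is conditionally independent of the future inputs given the past inputs. The condition $h(\mu)=0$ asks much less, since it allows the information to be unbounded.

\subsection{The main result}

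\begin{theorem}[\textbf{Sharp stochastic echo state theorem}]\label{thm:main}
Suppose $\kappa\gamma<1$. Let $\Xi\in\Nc_p^{C,K,\kappa}$ and $\sq U\sim\Xi$, and let $\mu^\Xi$ be the law of $(U_f(\sq U),\sq U)$.
\begin{enumerate}[\upshape(i)]
\item Almost surely, $U_f(\sq U)$ lies in $\XS_p$ and is a solution for the input $\sq U$. Moreover, $\mu^\Xi\in\Sol(\Xi)$, $h(\mu^\Xi)=0$, and $\E[d_p(U_f(\sq U),\sq x^0)^p]<\infty$.

\item Every $\mu\in\Sol(\Xi)$ satisfies
\begin{equation}\label{eq:info}
h(\mu)\ \ge\ \log\Big(\frac1{\kappa\gamma}\Big)\,\sup_{t\le-1}\mu\big(x_t\ne U_f(\sq u)_t\big).
\end{equation}
In particular, $\mu^\Xi$ is the only element of $\Sol(\Xi)$ with anticipation rate zero.

\item Assume one of the following:
\begin{enumerate}[\upshape(a)]
\item $\dim\Xc<p$;
\item $\Xc$ is isometric to a subset of $\R$;
\item $D:=\dim\Xc\in[p,\infty)$, every $f(\cdot,u)$ is $L$-Lipschitz with $L>0$, and $\kappa\gamma\,(L\gamma^{1/p})^{D-p}<1$.
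\end{enumerate}
Then $\Sol(\Xi)=\{\mu^\Xi\}$, and $\Xi$-almost every input has exactly one solution in $\XS_p$.

\item If $\Xi_k\in\Nc_p^{C,K,\kappa}$ and $\Xi_k\to\Xi$ weakly, then $\mu^{\Xi_k}\to\mu^\Xi$ weakly. Suppose in addition that
\begin{equation}\label{eq:moment}
M_x(\Xi_k)\to M_x(\Xi)\qquad\text{for every }x\in\Xc .
\end{equation}
Then the first marginals converge in the Wasserstein distance $W_p$ over $(\XS_p,d_p)$. If, furthermore, $\Xi_k\to\Xi$ in $W_p$ over a Polish subspace $\US\subseteq\Uc^{\Z_-}$ with a compatible metric $d_{\US}$, then $\mu^{\Xi_k}\to\mu^\Xi$ in $W_p$ for the metric $d_p+d_{\US}$.
\end{enumerate}
\end{theorem}

For the converse, we recall the setting of \cite{OR}. There, $\Zc$ is Polish, $V\colon\Zc^{\Z_-}\to\Uc^{\Z_-}$ is continuous and causal with Polish image $\US$, and $\Fc$ is assumed to map $\XS_1\times\US$ continuously to itself. An input law is admissible if it has a finite $p$-th moment, satisfies $M_{x_*}(\Xi)\le C$, and is the law of $V(\sq Z)$ for some $\sq Z$ with independent entries that obeys \eqref{eq:OR}. A measure is \term{$V$-causal} if it is the law of a pair $(\sq X,V(\sq Z'))$, where $\sq Z'$ has independent entries and $(X_{\le s},Z'_{\le s})$ is independent of $Z'_{>s}$ for every $s$.

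\begin{theorem}[\textbf{Optimality}]\label{thm:sharp}\leavevmode
\begin{enumerate}[\upshape(i)]
\item If $\kappa\gamma\ge1$, then there are a system on $\Xc=[0,\infty)$ and a $\Xi\in\Nc_p^{C,1,\kappa}$ with $\Sol(\Xi)=\emptyset$.

\item Let $\Xc$ be a closed convex subset of a separable Banach space, of affine dimension $N\ge\max\{2,p\}$, and let $\kappa\in(0,1)$. There are a system on $\Xc$ with bounded $f$, a time-invariant $V$, and an iid input law $\Xi$, admissible in the setting of \cite{OR} for this $\kappa$ and some $C$, with the following properties. Every input sequence has uncountably many bounded solutions, and $\Sol(\Xi)$ contains two distinct stationary $V$-causal measures with bounded states. If $N>p$, then $f$ can be taken Lipschitz.

\item For all $g\ge1$ and $D>p$, there are weights with $\gamma=g$, a space with $\dim\Xc=D$, a state map that is $L$-Lipschitz in the state, and an iid input law $\Xi\in\Nc_p^{C,1,\kappa}$ such that
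\[
\kappa\gamma=2^{p/D-1}<1,\qquad \kappa\gamma\,(L\gamma^{1/p})^{D-p}=1,
\]
and some $\mu\in\Sol(\Xi)$ satisfies $h(\mu)\le\log2$ and $\mu(x_t\ne U_f(\sq u)_t)=1$ for all $t$.
\end{enumerate}
\end{theorem}

By part (iii), the strict inequality in condition (c) cannot be relaxed. Letting $D\to\infty$ shows that the right-hand side of \eqref{eq:info} cannot be multiplied by any constant larger than one. Combining Theorem \ref{thm:main}(iii) with Theorem \ref{thm:sharp}(ii) gives the following classification.

\begin{corollary}\label{cor:convex}
Let $\Xc$ be a closed convex subset of a separable Banach space, of affine dimension $N\le\infty$, and let $\kappa\in(0,1/\gamma)$. The following are equivalent, where the first two statements range over all $\Uc$, $f$, $C$, $K$, and $\Xi\in\Nc_p^{C,K,\kappa}$.
\begin{enumerate}[\upshape(i)]
\item $\Sol(\Xi)$ has exactly one element.
\item $\Xi$-almost every input has exactly one solution in $\XS_p$.
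\item $N<p$ or $N\le1$.
\end{enumerate}
If one admits only state maps that are Lipschitz in the state, uniformly in the input, then the same holds with {\upshape(iii)} replaced by $N\le p$.
\end{corollary}

The next two remarks relate these results to \cite{OR}. Details are given in Appendix \ref{app}.

\begin{remark}\label{rem:causal}
Every input law admissible in \cite{OR} belongs to $\Nc_p^{C,1,\kappa}$, and $\mu^\Xi$ is then $V$-causal. A $V$-causal solution has $h(\mu)=0$ whenever its hidden process $\sq Z'$ satisfies \eqref{eq:OR}. Theorem \ref{thm:main}(ii) therefore contains uniqueness among such measures, for all $\kappa<1/\gamma$ instead of $\kappa<2^{1-p}|\sq w|^{-1}$.

In \cite{OR}, uniqueness is asserted without this condition on $\sq Z'$. The proof of the first lemma in \cite[Section 4.2]{OR} replaces $\sq Z'$ by the contractive process $\sq Z$. This preserves the joint law of states and inputs, but it need not preserve causality. Theorem \ref{thm:sharp}(ii) shows that the assertion fails, for instance on $[0,1]^2$ with $p\le2$. On a convex state space, it holds for all systems precisely when $N<p$ or $N\le1$.
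\end{remark}

\begin{remark}\label{rem:cont}
Condition \eqref{eq:moment} follows from weak convergence if $f(x,\cdot)$ is bounded for each $x$. It also follows from weak convergence in the setting of \cite{OR} if $V$ is time-invariant. In that case Theorem \ref{thm:main}(iv) yields the continuity asserted there, in the stronger metric $d_p$. For general $V$, that assertion can fail without a condition such as \eqref{eq:moment}.
\end{remark}

\begin{example}[\textbf{GARCH processes}]
Let $f(x,u)=\omega+(\alpha u^2+\beta)x$ on $\Xc=[0,\infty)$ with $\omega,\alpha,\beta\ge0$, and take $x_*=0$ and $\gamma=1$. Suppose $\E[(\alpha U_t^2+\beta)^p\,|\,U_{\le t-1}]\le\kappa<1$ for all $t$. Then \eqref{eq:contr} holds with $K=1$. By condition (b), there is exactly one stochastic solution, causal or not, and it has finite $p$-th moments. The innovations may be dependent, non-stationary, and unbounded.
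\end{example}

\begin{example}[\textbf{Echo state networks}]
Let $f(x,u)=\tanh(Ax+u)$ on $[-1,1]^N$ with the $\ell^p$-norm, let $a$ be the operator norm of $A$, and take $\gamma=1$. Suppose each coordinate of $U_t$ has a conditional density given $U_{\le t-1}$ that is bounded by $b$. With $c_p=\int_\R|\tanh'|^p$, we have
\[
\int_\R|\tanh(y+v)-\tanh(y'+v)|^p\,dv\le c_p|y-y'|^p .
\]
Summing over the coordinates and iterating with Lemma \ref{lem:subst} below gives \eqref{eq:contr} with $K=1$ and $\kappa=bc_pa^p$. Take $p=N$. By Corollary \ref{cor:convex}, if $bc_Na^N<1$, then almost every input has exactly one solution. This allows $a>1$ as soon as $bc_N<1$.
\end{example}

\section{Proofs of the theorems}\label{sec:proof}

We begin with two lemmas on random maps that do not involve state-space systems. We then prove Theorem \ref{thm:main} and construct the examples for Theorem \ref{thm:sharp}.

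\subsection{Random maps in an abstract framework}

A \term{random continuous map} is a family of $\Xc$-valued random variables $(\Phi(x))_{x\in\Xc}$ all of whose realizations are continuous in $x$.

\begin{lemma}\label{lem:subst}
Let $\Phi$ be a random continuous map and $\Gc$ a $\sigma$-algebra. Suppose that, for all $x,y\in\Xc$, almost surely $\E[d(\Phi(x),\Phi(y))^p\,|\,\Gc]\le c\,d(x,y)^p$. Then this inequality remains true when $x$ and $y$ are $\Gc$-measurable random variables.
\end{lemma}

\begin{proof}
For random variables with countably many values, decompose according to these values. By separability, any $\Gc$-measurable random variable is a pointwise limit of such $\Gc$-measurable variables. The continuity of $\Phi$ and the conditional Fatou lemma give the general case.
\end{proof}

The second lemma is Kolmogorov's chaining bound, with the dependence on the radius made explicit.

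\begin{lemma}\label{lem:chain}
Let $q\ge1$, and suppose that $q>\dim\Xc$ or that $\Xc$ is isometric to a subset of $\R$. There is a constant $c'$ such that every random continuous map with $\|d(\Phi(x),\Phi(y))\|_{L^q}\le\sigma\,d(x,y)$ for all $x,y$ satisfies
\[
\E\Big[\sup_{x\in\B_R}d(\Phi(x),\Phi(x_*))\Big]\le c'\sigma R\qquad\text{for all }R\ge1 .
\]
\end{lemma}

\begin{proof}
In the first case, fix $D\in(\dim\Xc,q)$. Let $S_0=\{x_*\}$, and for $j\ge1$ let $S_j\subseteq\B_R$ be a $2^{-j}R$-net of $\B_R$ with at most $c\,2^{jD}$ points. To each $y\in S_j$ assign a point $\hat y\in S_{j-1}$ with $d(y,\hat y)\le2^{1-j}R$. Bounding a maximum of $q$-th powers by their sum, we get
\[
\Big\|\max_{y\in S_j}d(\Phi(y),\Phi(\hat y))\Big\|_{L^q}\le(c\,2^{jD})^{1/q}\,2^{1-j}\sigma R .
\]
The union of the nets is dense in $\B_R$, so the supremum in the lemma is at most the sum of these maxima over $j\ge1$. The bounds are summable because $D<q$.

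In the second case, let $y_1<\dots<y_k$ be points of $\B_R$ that include $x_*$. Then $\max_i d(\Phi(y_i),\Phi(x_*))$ is at most $\sum_i d(\Phi(y_i),\Phi(y_{i+1}))$, whose expectation is at most $2\sigma R$. Let the finite set increase to a dense subset of $\B_R$ and use monotone convergence.
\end{proof}

\subsection{Proof of the main result}

Write $X^n_t=\varphi_{t,n}(x_*,\sq U)$ and $\sq X^*=U_f(\sq U)$, and set $R_s=w_s^{-1/p}\ge1$. The definition of $\gamma_n$ and the fact that the terms of a convergent series tend to zero give
\begin{equation}\label{eq:radius}
R_{t-n}^p\le\gamma_n/w_t,
\qquad\text{and every }\sq x\in\XS_p\text{ has }x_s\in\B_{R_s}\text{ for all but finitely many }s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We have $X_t^{n+1}=\varphi_{t,n}(f(x_*,U_{t-n}),\sq U)$, and $f(x_*,U_{t-n})$ is a function of $U_{\le t-n}$. By \eqref{eq:contr} and Lemma \ref{lem:subst},
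\[
\E[d_p(\sq X^{n+1},\sq X^n)^p]\le K\kappa^n\sum_{t\le-1}w_t\,\E[d(f(x_*,U_{t-n}),x_*)^p]\le CK\kappa^n\gamma_n .
\]
This also holds for $n=0$ since $K\ge1$. The $p$-th roots of these bounds are summable because $\kappa\gamma<1$. Hence $\sum_n d_p(\sq X^{n+1},\sq X^n)<\infty$ almost surely, and $\sq X^n$ converges in $\XS_p$. The limit is $\sq X^*$, and
\begin{equation}\label{eq:rate}
\|d_p(\sq X^n,\sq X^*)\|_{L^p}\le\varepsilon_n:=\sum_{j\ge n}(CK\kappa^j\gamma_j)^{1/p}\xrightarrow[n\to\infty]{}0 .
\end{equation}
The case $n=0$ is the moment bound. Letting $n\to\infty$ in $X_t^{n+1}=f(X^n_{t-1},U_t)$ shows that $\sq X^*$ is almost surely a solution, so $\mu^\Xi\in\Sol(\Xi)$. Finally, $X_s^*$ is a function of $U_{\le s}$, so $h(\mu^\Xi)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Take $(\sq X,\sq U)\sim\mu$ and a contractive history $(G_s)_s$. Fix $t\le-1$ and $\epsilon>0$. For $n\ge1$, put $s=t-n$. The map $\varphi_{t,n}$ depends on the input only through $u_{>s}$, so we may define
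\[
A_n=\big\{(x,u_{>s})\colon x\in\B_{R_s},\ d(\varphi_{t,n}(x,\sq u),\varphi_{t,n}(x_*,\sq u))>\epsilon\big\}.
\]
Let $\tilde X_s$ be conditionally independent of $U_{>s}$ given $G_s$, with the same conditional law as $X_s$. Then \eqref{eq:contr} remains valid when we condition on $(G_s,\tilde X_s)$. Lemma \ref{lem:subst}, Markov's inequality, and \eqref{eq:radius} yield
\[
\Prob\big((\tilde X_s,U_{>s})\in A_n\big)\le\delta_n:=\frac{K\kappa^n\gamma_n}{w_t\,\epsilon^p},
\qquad\text{where}\qquad
\frac1n\log\frac1{\delta_n}\to\log\frac1{\kappa\gamma}>0 .
\]
We compare this with the probability of $A_n$ under the true law. Let $a_\epsilon=\mu(d(x_t,U_f(\sq u)_t)>2\epsilon)$. By $\Fc^n_*\mu=\mu$ and \eqref{eq:iterate},
\begin{align*}
a_\epsilon&=\Prob\big(d(\varphi_{t,n}(X_s,\sq U),X_t^*)>2\epsilon\big)\\
&\le\Prob\big((X_s,U_{>s})\in A_n\big)+\Prob(X_s\notin\B_{R_s})+\Prob\big(d(X^n_t,X^*_t)>\epsilon\big).
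\end{align*}
The last two terms tend to zero by \eqref{eq:radius} and \eqref{eq:rate}. Since $|s|/n\to1$, inequality \eqref{eq:fano} gives
\[
\liminf_{s\to-\infty}\frac{I(X_s;U_{>s}\,|\,G_s)}{|s|}\ge a_\epsilon\log\frac1{\kappa\gamma}.
\]
Letting $\epsilon\to0$ proves \eqref{eq:info}, because $t$, the realization, and the history were arbitrary. If $h(\mu)=0$, then $\sq x=U_f(\sq u)$ holds $\mu$-almost surely, and hence $\mu=\mu^\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
In cases (a) and (b), set $q=p$ and $\lambda=\kappa$. In case (c), choose $q>D$ with $\kappa\gamma(L\gamma^{1/p})^{q-p}<1$ and set $\lambda=\kappa L^{q-p}$. In all cases $\lambda^{1/q}\gamma^{1/p}<1$ and
\[
\E\big[d(\varphi_{t,n}(x,\sq U),\varphi_{t,n}(y,\sq U))^q\big]\le K\lambda^n d(x,y)^q .
\]
In case (c) this uses that $\varphi_{t,n}(\cdot,\sq u)$ is $L^n$-Lipschitz. Let
\[
\Delta_{t,n}(\sq u)=\sup_{x\in\B_{R_{t-n}}}d(\varphi_{t,n}(x,\sq u),\varphi_{t,n}(x_*,\sq u)).
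\]
Lemma \ref{lem:chain} and \eqref{eq:radius} show that $\E[\Delta_{t,n}(\sq U)]\le c'(K\lambda^n)^{1/q}(\gamma_n/w_t)^{1/p}$, which is summable in $n$. By this and the proof of part (i), there is a Borel set $\US_0$ with $\Xi(\US_0)=1$ on which $U_f(\sq u)$ is a solution in $\XS_p$ and, for every $t$, both $\Delta_{t,n}(\sq u)\to0$ and $\varphi_{t,n}(x_*,\sq u)\to U_f(\sq u)_t$.

The set $\US_0$ does not depend on a choice of initial states. Therefore, \eqref{eq:iterate} and \eqref{eq:radius} give, in the product topology,
\[
\Fc^n(\sq x,\sq u)\to(U_f(\sq u),\sq u)\qquad\text{for every }(\sq x,\sq u)\in\XS_p\times\US_0 .
\]
Thus $U_f(\sq u)$ is the only solution in $\XS_p$ for $\sq u\in\US_0$. Any $\mu\in\Sol(\Xi)$ is concentrated on $\XS_p\times\US_0$, so $\mu=\Fc_*^n\mu$ converges weakly to $\mu^\Xi$. Hence $\mu=\mu^\Xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
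By Skorokhod's representation theorem, we may take $\sq U^k\sim\Xi_k$ with $\sq U^k\to\sq U$ almost surely. Put $X_t^{k,n}=\varphi_{t,n}(x_*,\sq U^k)$. For fixed $t$ and $n$, continuity of $f$ gives $X_t^{k,n}\to X_t^n$ almost surely. The bound \eqref{eq:rate} is uniform in $k$, so $U_f(\sq U^k)_t\to X_t^*$ in probability for each $t$. This proves weak convergence.

Now assume \eqref{eq:moment}. We regard processes as functions on the probability space $(\Z_-\times\Omega,\sq w\otimes\Prob)$ and denote the $L^p$-norm on that space by $\|\cdot\|$. For each $x$, the functions $d(f(x,U^k_t),x_*)$ converge almost everywhere to $d(f(x,U_t),x_*)$. The limit has finite norm by \eqref{eq:contr}, and the norms converge by \eqref{eq:moment}. Hence these functions converge in $L^p$.

We claim that $\|d(X^{k,n}_t,X^n_t)\|\to0$ as $k\to\infty$, for each $n$. This is trivial for $n=0$. Assume it for some $n$, and let $\delta>0$. By separability and dominated convergence, there is a finite set $S\ni x_*$ with $\|\mathrm{dist}(X^n_t,S)\|<\delta$. Then $\|\mathrm{dist}(X^{k,n}_t,S)\|<\delta$ for large $k$. With a Borel nearest-point map $\pi\colon\Xc\to S$,
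\[
d(X_t^{k,n+1},x_*)\le d\big(f(X^{k,n}_{t-1},U^k_t),f(\pi(X^{k,n}_{t-1}),U^k_t)\big)+\sum_{x\in S}d(f(x,U^k_t),x_*).
\]
By Lemma \ref{lem:subst}, applied with the $\sigma$-algebra generated by $U^k_{\le t-1}$, the first term has norm at most $(K\kappa\gamma_1)^{1/p}\delta$ for large $k$. The second term converges in $L^p$. As $\delta$ was arbitrary, the functions $d(X_t^{k,n+1},x_*)^p$, $k\in\N$, are uniformly integrable. Vitali's theorem now gives the claim for $n+1$.

The claim and \eqref{eq:rate} imply $\E[d_p(U_f(\sq U^k),\sq X^*)^p]\to0$, so the first marginals converge in $W_p$. If $\Xi_k\to\Xi$ in $W_p$ over $(\US,d_{\US})$, then the $p$-th moments of the inputs converge. Together with almost sure convergence, this gives $\E[d_{\US}(\sq U^k,\sq U)^p]\to0$. The same coupling then proves the last assertion.
\end{proof}

\subsection{Proof of optimality}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
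Let $\Xc=\Uc=[0,\infty)$, $x_*=0$, $r=\kappa^{1/p}$, and $f(x,u)=rx+u$. For a non-negative sequence $\sq b$, write $\|\sq b\|=(\sum_t w_tb_t^p)^{1/p}$, $(T\sq b)_t=b_{t-1}$, and $S\sq b=\sum_{j\ge0}r^jT^j\sq b$.

Suppose that $\|S\sq b\|<\infty$ whenever $\|\sq b\|<\infty$. Then $\|S\sq b\|\le c\|\sq b\|$ for some constant $c$. Otherwise, there would be sequences $\sq b^k$ with $\|\sq b^k\|\le2^{-k}$ and $\|S\sq b^k\|\ge k$, and their sum would contradict the supposition. Since $S^2\sq b\ge(n+1)r^nT^n\sq b$, we obtain $(n+1)r^n\|T^n\sq b\|\le c^2\|\sq b\|$. Testing this on sequences with a single non-zero entry gives $(n+1)^p\kappa^n\gamma_n\le c^{2p}$ for all $n$. This is impossible because $\kappa^n\gamma_n\ge(\kappa\gamma)^n\ge1$.

After scaling, we thus find $\sq b$ with $\|\sq b\|^p\le C$ and $\|S\sq b\|=\infty$. Then $\Xi=\delta_{\sq b}$ lies in $\Nc_p^{C,1,\kappa}$. If $\mu$ is a fixed point of $\Fc_*$ with second marginal $\Xi$, then $\mu=\Fc^n_*\mu$ forces $\sq x\ge\sum_{j<n}r^jT^j\sq b$ almost surely for every $n$. Hence $\sq x\notin\XS_p$ almost surely.
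\end{proof}

For part (ii), we need a surjective map with small increments in mean. Let $\T^m=\R^m/\Z^m$ carry the uniform probability measure. The construction below is of the type used in \cite{Cesari,HT}, and we include it for completeness.

\begin{lemma}\label{lem:peano}
Let $m\ge\max\{2,p\}$ be an integer and $\eta>0$. There is a continuous surjection $\psi\colon\T^m\to[0,1]^m$ with $\|\psi(\cdot+v)-\psi\|_{L^p}\le\eta|v|$ for all $v\in\R^m$. If $m>p$, then $\psi$ can be taken Lipschitz.
\end{lemma}

\begin{proof}
Every Lipschitz function $\phi$ on $\T^m$ satisfies $\|\phi(\cdot+v)-\phi\|_{L^p}\le|v|\,\|\nabla\phi\|_{L^p}$. If $m>p$, take a compactly supported Lipschitz surjection $\psi_0\colon\R^m\to[0,1]^m$ and put $\psi(y)=\psi_0(y/\epsilon)$ on $[-\frac12,\frac12)^m$. For small $\epsilon$, this is a Lipschitz surjection on $\T^m$ with $\|\nabla\psi\|_{L^p}=\epsilon^{m/p-1}\|\nabla\psi_0\|_{L^p}\le\eta$.

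In general, consider concentric open balls $B'\subset B$ with center $o$ and radii $r'<r<\frac12$. The Lipschitz function
\[
\phi(y)=\min\Big\{1,\ \frac{\log^+(r/|y-o|)}{\log(r/r')}\Big\}
\]
equals one on $B'$ and vanishes outside $B$. The integral $\int|\nabla\phi|^m$ is a dimensional constant times $(\log(r/r'))^{1-m}$. Since $m\ge2$, the norm $\|\nabla\phi\|_{L^p}\le\|\nabla\phi\|_{L^m}$ tends to zero as $r'\to0$.

Let $Q$ range over the dyadic subcubes of $Q_0=[0,1]^m$. Write $c_Q$ for the center of $Q$ and $\hat Q$ for its parent. Start with a small ball $B'_{Q_0}\subset\T^m$. Inductively, choose for the $2^m$ children $Q$ of a cube $\hat Q$ disjoint balls $B_Q\subset B'_{\hat Q}$ that avoid the center of $B'_{\hat Q}$. Then choose $B'_Q\subset B_Q$ and $\phi_Q$ as above, with the inner radii so small that $\sqrt m\sum_{Q\neq Q_0}\|\nabla\phi_Q\|_{L^p}\le\eta$. Define
\[
\psi=c_{Q_0}+\sum_{Q\ne Q_0}(c_Q-c_{\hat Q})\,\phi_Q .
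\]
The terms of generation $j$ vanish outside disjoint balls and have size at most $\sqrt m\,2^{-j}$. The series therefore converges uniformly, and $\psi$ is continuous. The sums over the first $j$ generations take their values on segments $[c_{\hat Q},c_Q]$, so $\psi$ maps into $Q_0$. At the center of $B'_Q$, the value of $\psi$ is $c_Q$. The image of $\psi$ is thus compact and dense in $Q_0$, so it equals $Q_0$. The increment bound follows by summing the bounds for the functions $\phi_Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Choose an integer $m$ with $\max\{2,p\}\le m\le N$, and with $m>p$ if $N>p$. The set $\Xc$ contains an $m$-simplex, so there is an injective affine map $J\colon[0,1]^m\to\Xc$. By the Hahn--Banach theorem, $J$ has a continuous affine left inverse $\Pi$ from the ambient space to $\R^m$. Take $\psi$ from Lemma \ref{lem:peano} with $\eta\,\mathrm{Lip}(J)\,\mathrm{Lip}(\Pi)\le\kappa^{1/p}$. Let $\Uc=\Zc=\T^m$ and, with addition modulo $\Z^m$,
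\[
f(x,u)=J\psi(\Pi x+u),\qquad V(\sq z)_t=z_t-\psi(z_{t-1}).
\]
The filter $V$ is continuous, causal, and time-invariant, and its image $\US$ is compact. The map $f$ is bounded and continuous, so $\Fc$ maps $\XS_1\times\US$ continuously to itself by dominated convergence. If $m>p$, then $f$ is Lipschitz.

Let $\sq Z$ be iid uniform on $\T^m$. Given $Z_{\le t-1}$, the variable $V(\sq Z)_t$ is uniform. Hence the law $\Xi$ of $V(\sq Z)$ is iid uniform, and \eqref{eq:OR} holds by the choice of $\eta$. So $\Xi$ is admissible for some $C$. Since $f$ is bounded, Theorem \ref{thm:main}(i), applied with weights for which $\gamma=1$, shows that $U_f(\sq U)$ is almost surely a solution with values in $J([0,1]^m)$. Thus $\mu^\Xi\in\Sol(\Xi)$ for any weights. This measure is $V$-causal and stationary because $U_f$ is causal and time-invariant.

For every $u$, the map $f(\cdot,u)$ sends $J([0,1]^m)$ onto itself. By choosing preimages successively, we see that for every input sequence each point of $J([0,1]^m)$ is the last entry of a bounded solution.

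It remains to find a second stationary $V$-causal solution. As a continuous surjection between compact metric spaces, $\psi$ has a Borel right inverse $\varsigma$. Let $(Y_t)_{t\le-1}$ be iid uniform on $[0,1]^m$, and put
\[
Z'_t=\varsigma(Y_t),\qquad X'_t=JY_t=J\psi(Z_t'),\qquad U'_t=V(\sq Z')_t=\varsigma(Y_t)-Y_{t-1}.
\]
Then $f(X'_{t-1},U'_t)=J\psi(\varsigma(Y_t))=X'_t$. The law $\mu'$ of $(\sq X',\sq U')$ is therefore a fixed point of $\Fc_*$. It is stationary and $V$-causal, since $\sq Z'$ is iid and $X'_t$ is a function of $Z'_t$.

Given $(Y_r)_{r\ge t}$, the variable $U'_t$ is uniform on $\T^m$, while $Y_{-1}$ and $U'_{>t}$ are functions of $(Y_r)_{r\ge t}$. Consequently, $Y_{-1},U'_{-1},U'_{-2},\dots$ are independent and $\sq U'\sim\Xi$. So $\mu'\in\Sol(\Xi)$. Under $\mu'$, the last state is non-constant and independent of the input, whereas under $\mu^\Xi$ it is a function of the input. Hence $\mu'\ne\mu^\Xi$.
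\end{proof}

In the last example, the state is a list of guesses for the coming inputs, and it is erased at the first wrong guess.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(iii)]
Let $w_t$ be proportional to $g^t/t^2$, so that $\gamma=g$. Put $\rho=g^{1/p}$, $\theta=2^{1/D}$, and $\Lambda=\{\rho^k\colon k\in\Z\}$, which is a single point if $g=1$. Let $\Xc=\{x_*\}\cup(\Lambda\times\{0,1\}^{\N})$ with
\[
d((r,a),x_*)=r,\qquad
d((r,a),(r',a'))=\begin{cases}r+r'&\text{if }r\ne r',\\ 2^{1/p}\,r\,\theta^{-j(a,a')}&\text{if }r=r',\end{cases}
\]
where $j(a,a')\le\infty$ is the length of the longest common prefix of $a$ and $a'$. Each level $\{r\}\times\{0,1\}^\N$ is a compact ultrametric space of diameter at most $2r$, and the levels are joined through $x_*$. Thus $d$ is a complete separable metric.

To cover $\B_R$ by balls of radius $\epsilon R$, one ball suffices for $x_*$ and all levels $r\le\epsilon R$. Each level $r\in(\epsilon R,R]$ needs at most $2(2r/(\epsilon R))^D$ balls. Summing over these $r\in\Lambda$ gives a constant times $\epsilon^{-D}$. On the other hand, the level $r=1$ contains $2^j$ points at mutual distance at least $\theta^{-j}$. Hence $\dim\Xc=D$.

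Let $\Uc=\{0,1\}$, and let $\Xi$ be the law of iid fair bits. Set $f(x_*,u)=x_*$ and
\[
f((r,a),u)=\begin{cases}(r/\rho,(a_2,a_3,\dots))&\text{if }a_1=u,\\ x_*&\text{otherwise.}\end{cases}
\]
Let $L=\theta/\rho$ and $\kappa=\theta^p/(2g)$. These satisfy the two identities in the theorem. We check that $f(\cdot,u)$ is $L$-Lipschitz and that one step multiplies the expected $p$-th power of a distance by at most $\kappa$.
\begin{itemize}
\item For two points on the same level with the same first bit, the distance is multiplied by $\theta/\rho$ or by $0$, each with probability $1/2$.
\item For two points on the level $r$ with different first bits, exactly one is erased. The distance changes from $2^{1/p}r$ to $r/\rho$.
\item For every other pair, $d(x,y)=d(x,x_*)+d(y,x_*)$. Each of these two distances is multiplied by $1/\rho$ or by $0$, each with probability $1/2$. The triangle and Minkowski inequalities give both bounds.
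\end{itemize}
By Lemma \ref{lem:subst} and induction, $\Xi\in\Nc_p^{C,1,\kappa}$. Also, $U_f(\sq u)=\sq x^0$ for all $\sq u$.

Extend $\sq U$ to iid fair bits $(U_t)_{t\in\Z}$, and let $X_t=(\rho^{-t},(U_{t+1},U_{t+2},\dots))$ for $t\le-1$. Then $X_t=f(X_{t-1},U_t)\neq x_*$ and $\sum_tw_t\,d(X_t,x_*)^p=\sum_tw_tg^{-t}<\infty$. So the law $\mu$ of $(\sq X,\sq U)$ lies in $\Sol(\Xi)$. Finally, $I(X_s;U_{>s}\,|\,U_{\le s})=(|s|-1)\log2$, which gives $h(\mu)\le\log2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Contraction in conditional $p$-th mean guarantees a stochastic solution exactly in the range $\kappa\gamma<1$. In that range, the solution is almost surely a causal function of the input. Whether other solutions can exist depends on how $p$ compares with the dimension of the state space. Below the critical dimension there are none, and the deterministic echo state property holds almost surely. Above it they can occur for arbitrarily small $\kappa$, but they must anticipate the input at a positive rate.

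Two questions remain. The threshold in Theorem \ref{thm:main}(iii)(c) is optimal among metric spaces of dimension $D>p$, and we do not know its best form for particular families such as echo state networks. Also, Theorem \ref{thm:main}(iv) is qualitative, and we have not determined the optimal modulus of continuity for Lipschitz state maps.

\appendix

\section{Proofs of remarks}\label{app}

\begin{proof}[Proof of Remark \ref{rem:causal}]
Let $\sq U=V(\sq Z)$ satisfy \eqref{eq:OR}. By causality of $V$, the variable $\varphi_{t-1,n-1}(x,\sq U)$ is a function of $Z_{\le t-1}$. Lemma \ref{lem:subst} and induction on $n$ show that $G_s=Z_{\le s}$ is a contractive history with $K=1$. By the tower property, so is $G_s=U_{\le s}$. Hence admissible laws lie in $\Nc_p^{C,1,\kappa}$. The measure $\mu^\Xi$ is $V$-causal because $U_f\circ V$ is causal.

Now let $\mu$ be a $V$-causal solution, represented by $(\sq X,\sq Z')$, where $\sq Z'$ satisfies \eqref{eq:OR}. Since $Z'_{>s}$ is independent of $(X_{\le s},Z'_{\le s})$, a function of $\sq Z'$ has the same conditional expectation given this pair as given $Z'_{\le s}$. So $G_s=(X_{\le s},Z'_{\le s})$ is a contractive history. It determines $X_s$, and therefore $h(\mu)=0$. The last two claims of the remark follow from Theorem \ref{thm:sharp}(ii) and Theorem \ref{thm:main}(iii).
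\end{proof}

\begin{proof}[Proof of Remark \ref{rem:cont}]
Fix $x$. Suppose that $d(f(x,u_t),x_*)\le c$ for all $t$, almost surely under each of the input laws. Then $M_x$ is the integral of the bounded continuous function $\sum_tw_t\min\{c,d(f(x,u_t),x_*)\}^p$, and \eqref{eq:moment} follows from weak convergence. This covers the case of bounded $f(x,\cdot)$.

In the setting of \cite{OR} with time-invariant $V$, it thus suffices to show that the continuous function $\chi(\sq z)=d(f(x,V(\sq z)_{-1}),x_*)$ is bounded. If it is not, then for every $c$ there is a finite word such that $\chi>c$ on all sequences that end in this word. Build $\sq z$ from right to left as follows: once $z_{>t}$ is fixed, place a word for $c=1/w_t$ so that it ends at time $t$. By time-invariance, $w_t\,d(f(x,V(\sq z)_t),x_*)>1$ for infinitely many $t$. Then $\Fc$ sends the pair formed by the constant sequence $x$ and $V(\sq z)$ outside $\XS_1\times\US$, contrary to the standing assumption of \cite{OR}.

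For the counterexample, let $\Xc=\Uc=\Zc=\R$, $x_*=0$, $f(x,u)=u^2$, $V(\sq z)=(\dots,0,0,z_{-1})$, and $d_{\US}(\sq u,\sq u')=|u_{-1}-u'_{-1}|$. Under $\Xi_k$, let $u_{-1}$ equal $k$ with probability $k^{-2p}$ and $0$ otherwise. These laws and $\Xi=\delta_{\sq 0}$ are admissible in \cite{OR} with $C=1$ and any $\kappa$, and $W_p(\Xi_k,\Xi)=1/k$. The solution is $(\dots,0,0,u_{-1}^2)$. With respect to $d_1$, the distance $W_p$ between the first marginals of $\mu^{\Xi_k}$ and $\mu^\Xi$ equals $w_{-1}$ for every $k$.
\end{proof}

\end{document}
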